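# On the Minimization of the $\ell_2$-norm of the SOR Operator over Orderings and Pointwise Relaxation Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the $d$-dimensional model Poisson problem with $n$ interior points per side, $h=1/(n+1)$, and $d$ fixed. In the red–black ordering, the norm-optimal MSOR parameters of Young and of Hadjidimos and Neumann give an $\ell_2$-norm whose distance from 1 is asymptotic to $\pi^2h^2$. We ask how much this distance can grow if every unknown has its own relaxation factor and any ordering with $m$ colors is allowed. For factors in $(0,2)$, the optimal gain tends to $d/j$, $j=d,\dots,1$, on $d$ explicit ranges of $m=o(n)$. In the plane it tends to 1 for $m\ll n/\sqrt{\log n}$ and to 2 for $n/\sqrt{\log n}\ll m\ll n$. Even with arbitrary real factors, the distance remains $O(h^2)$ if $m\le(1-\eta)dn$ with $\eta>0$ fixed. For the natural ordering, which needs $d(n-1)+1$ colors, we give explicit factors with norm at most $1-h$ when $n\ge2d$. No ordering improves on the order $h$.

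**Subject Classification:** AMS(MOS): 65F10, 65F35

**Keywords:** linear systems, relaxation methods, multicolor orderings, spectral norm, lower bounds

**Running Title:** Norm Minimization over Orderings

## 1 Introduction and Preliminaries

Hadjidimos and Neumann [7], answering the one-sweep case of a question of Golub and de Pillis [6] and completing work of Young [13], minimized the $\ell_2$-norms of the SOR and MSOR operators of a positive definite matrix in red–black form. An operator of norm less than 1 reduces every error in every sweep, so it has no initial "hump". The price is speed. For the model problem their optimal norm is $1-\Theta(h^2)$, whereas the optimal SOR spectral radius is $1-\Theta(h)$. We determine how much of this loss is caused by having only two parameters and two colors.

Let $A=I-B$ be indexed by a finite set $V$ with at least two elements. Assume that $B=(b_{xy})$ is symmetric, nonnegative, and irreducible, with zero diagonal and $\rho(B)<1$. Put $\lambda:=1-\rho(B)$, and let $v>0$ satisfy $Av=\lambda v$, $\|v\|=1$. All norms are $\ell_2$-norms, and products of vectors are taken entrywise.

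Write $x\sim y$ if $b_{xy}>0$. An *$m$-coloring* is a map $\chi:V\to\{1,\dots,m\}$ with $\chi(x)\ne\chi(y)$ whenever $x\sim y$. If $x\sim y$ and $\chi(x)<\chi(y)$, then $y$ is a *successor* of $x$, and $x$ is a *predecessor* of $y$. Let $U$ retain those entries $b_{xy}$ for which $y$ is a successor of $x$, and let $L:=U^T$. Relaxing the unknowns in order of increasing color, with the real factor $\omega_x\neq0$ at $x$, gives the operator

$$\mathcal L:=I-(\Omega^{-1}-L)^{-1}A,\qquad \Omega:=\operatorname{diag}(\omega_x).\tag{1.1}$$

We call $\gamma:=1-\|\mathcal L\|$ its *gap*. A sweep takes $m$ parallel steps. Every sequential ordering arises from a coloring, and MSOR is the case of two colors with one factor for each.

In the *model problem*, $V=\{1,\dots,n\}^d$ and $b_{xy}=1/(2d)$ for lattice neighbors, so that

$$\lambda=1-\cos\pi h=(1+o(1))\tfrac12\pi^2h^2,\qquad v_x=(2h)^{d/2}\prod_k\sin\pi hx_k .$$

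For this matrix we pose two problems.

**Problem I:** Determine $\Gamma(n,m)$, the supremum of $\gamma$ over all $m$-colorings and all $\omega_x\in(0,2)$.

**Problem II:** Determine $\Gamma^*(n,m)$, the same supremum over all real $\omega_x\ne0$.

In Section 2 we bound the gap for every matrix $A$ of the above kind. In Section 3 we solve Problem I asymptotically, with exact constants, for $m=o(n)$ outside $d-1$ transition windows. In Section 4 we find the order of magnitude in both problems for $2\le m\le(1-\eta)dn$ and for $m\ge d(n-1)+1$.

The extensions of [7] known to us, such as [12] and [8], retain the two-block form and one or two parameters. For eigenvalues, the ordering often makes no difference (Young [13], Adams and Jordan [1]). For SSOR and incomplete factorization preconditioners, parallel orderings are known to be harmful, and the harm has been traced to points at which the ordering is locally unlike the natural one (Duff and Meurant [4], Kuo and Chan [9], Eijkhout [5]). Such points drive our arguments too. Point-dependent factors which make SOR nilpotent for a tridiagonal matrix go back to Brazier [3]; see also Ishiwata and Muroya [10]. They are the case $d=1$ of the factors in Theorem 4.2. We know of no earlier sharp bounds on the $\ell_2$-norm which range over all orderings and all pointwise factors.

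Put

$$R:=\Omega^{-1}-U,\qquad K:=\Omega^{-1}-\tfrac12I,\qquad E(z):=\langle z,Az\rangle .$$

Since $\mathcal L^TRz=Rz-Az$, we have

$$\langle Rz,Az\rangle\ge\gamma\|Rz\|^2\quad\text{for all }z.\tag{1.2}$$

Since $2R-A=2K+L-U$, we also have

$$Q(z):=\|Rz\|^2-\|Rz-Az\|^2=2\langle Kz,Az\rangle+\|Uz\|^2-\|Lz\|^2,\tag{1.3}$$

and

$$1-\|\mathcal L\|^2=\min_{z\ne0}\frac{Q(z)}{\|Rz\|^2}.\tag{1.4}$$

The remaining preliminaries concern the model problem. The letters $c,C$ denote positive constants which depend only on $d$, unless stated otherwise. Vectors on $V$ are extended by zero to $\mathbb Z^d$. If $\nabla_ez$ is the difference of $z$ across the lattice edge $e$, then $E(z)=\frac1{2d}\sum_e(\nabla_ez)^2$.

Let $\operatorname{out}(x)$ and $\operatorname{in}(x)$ be the numbers of successors and predecessors of $x$. Then

$$Rv=av+w,\qquad a_x:=\frac1{\omega_x}-\frac{\operatorname{out}(x)}{2d},\qquad\|w\|^2\le\lambda.\tag{1.5}$$

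Here $w_x=\frac1{2d}\sum_y(v_x-v_y)$, summed over the successors of $x$, and $\|w\|^2\le E(v)$ by the Cauchy–Schwarz inequality.

We use the standard Poincaré inequalities on a lattice cube $Y$ with $\ell(Y)$ points per side. If $z_Y$ is the mean of $z$ on $Y$, then

$$\sum_{x\in Y}|z_x-z_Y|^p\le C\,\ell(Y)^p\sum_{e\subset Y}|\nabla_ez|^p,\qquad p=1,2.\tag{1.6}$$

Finally, suppose that $\chi$ is a sum of functions of the single coordinates. Then $U=\sum_kU_k$, where $U_k$ acts on the $k$-th coordinate only. As $U_k$ commutes with $U_l^T$ for $l\ne k$,

$$\|Uz\|^2-\|Lz\|^2=\sum_k\left(\|U_kz\|^2-\|U_k^Tz\|^2\right).\tag{1.7}$$

## 2 A Lower Bound for the $\ell_2$-norm in an Arbitrary Ordering

We need the following part of the known solution for MSOR.

**Theorem 2.1** (Young [13, Theorem 8.4.1]; Hadjidimos and Neumann [7, Theorem 3.3 of the report]) *Suppose that $\chi$ is a 2-coloring and $t:=\rho^2(B)\ge\frac13$. With the factor $4/(5+t)$ on the first color and $4/(3-t)$ on the second,*

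$$\|\mathcal L\|\le\frac{1+t}{3-t}.$$

The right-hand side is $1-2\lambda+O(\lambda^2)$. The next theorem gives a condition on the ordering under which pointwise factors in $(0,2)$ cannot improve the leading term $2\lambda$ of the gap.

**Theorem 2.2** *Let $A$ be any matrix as in Section 1, let $\chi$ be any coloring, and let all $\omega_x\in(0,2)$. Delete from $A$ the rows and columns of all points without a successor, and let $\mu$ be the least eigenvalue of the remaining matrix. If $\mu>64\lambda$, then*

$$\|\mathcal L\|\ge1-\frac{2\lambda}{1-8\sqrt{\lambda/\mu}}.$$

*Note:* For a 2-coloring, $\mu=1$.

The proof rests on a lemma which is also the source of our later lower bounds. It says that if $\mathcal L$ has a large gap, then the vector $r$ with entries $r_x:=(Rv)_x/v_x$ is both small and, after truncation, slowly varying. Define

$$f_x:=\max\{-\tfrac12,\min\{r_x,\tfrac12\}\},\qquad 
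\mathcal D(\phi,\psi):=\sum_{\{x,y\}}b_{xy}v_xv_y(\phi_x-\phi_y)(\psi_x-\psi_y),$$

where each unordered pair is counted once, and put $\mathcal D(\phi):=\mathcal D(\phi,\phi)$. From $Bv=(1-\lambda)v$ we get the usual ground state identity

$$E(v\phi)=\lambda\|v\phi\|^2+\mathcal D(\phi).\tag{2.1}$$

**Lemma 2.3** *For any coloring and any real nonzero factors with $\gamma>0$,*

$$\|vf\|\le\|Rv\|\le\frac\lambda\gamma\qquad\text{and}\qquad\mathcal D(f)\le\frac{30\lambda^2}\gamma.$$

**Proof:** Taking $z=v$ in (1.2) gives $\gamma\|Rv\|^2\le\lambda\|Rv\|$, which proves the first assertion.

Now take $z=v\phi$ with $\phi:=1-f/4$. Then $Rz=vr\phi+p$ and $Az=\lambda z+p'$, where

$$p_x:=\sum_{y\text{ successor of }x}b_{xy}v_y(\phi_x-\phi_y),\qquad p'_x:=\sum_{y\sim x}b_{xy}v_y(\phi_x-\phi_y).$$

Since $\sum_yb_{xy}v_y\le v_x$, the Cauchy–Schwarz inequality gives $\|p\|^2\le\mathcal D(\phi)=\mathcal D(f)/16$ and $\|p'\|^2\le2\mathcal D(\phi)$. By (1.2),

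$$0\le\langle Rz,Az\rangle=\lambda\langle Rz,z\rangle+\mathcal D(r\phi,\phi)+\langle p,p'\rangle.$$

As a function of $r_x$, the quantity $f_x$ is nondecreasing with slope at most 1, while $r_x\phi_x$ is increasing with slope at least $3/4$. Hence $\mathcal D(r\phi,\phi)\le-\frac3{16}\mathcal D(f)$. Using $|\phi_x|\le9/8$, we obtain

$$\frac{3-\sqrt2}{16}\,\mathcal D(f)\le\frac{9\lambda}8\left(\frac{9\lambda}{8\gamma}+\frac{\sqrt{\mathcal D(f)}}4\right).$$

Let $s:=\sqrt{\gamma\mathcal D(f)}/\lambda$. Because $3-\sqrt2>3/2$ and $\gamma\le1$, it follows that $s^2\le13.5+3s$. Thus $s^2<30$. $\square$

**Proof of Theorem 2.2:** We may assume that $\gamma>2\lambda$, so that $\mathcal D(f)\le15\lambda$. At a point without a successor, $r_x=1/\omega_x>1/2$. Hence $u:=\frac12-f$ vanishes at all such points, and $0\le u\le1$ everywhere. By (2.1),

$$\mu\|vu\|^2\le E(vu)\le16\lambda .$$

Therefore $\lambda/\gamma\ge\|vf\|\ge\frac12-\|vu\|\ge\frac12-4\sqrt{\lambda/\mu}$. $\square$

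## 3 The Minimization of the $\ell_2$-norm with $o(n)$ Colors

From now on $A$ is the model matrix. By Theorem 2.1, $\Gamma(n,m)\ge(1-o(1))\pi^2h^2$ for every $m\ge2$. Put

$$\Lambda_1(m):=m^2,\qquad\Lambda_2(m):=m^2\log m,\qquad\Lambda_j(m):=m^j\quad(j\ge3).$$

**Theorem 3.1** *Fix $1\le j\le d$. Let $m=m(n)\ge2$ and $n\to\infty$.*

*(a) If $\Lambda_j(m)/n^2\to0$, then $\Gamma(n,m)\le(d/j+o(1))\,\pi^2h^2$.*

*(b) If $j=d$, or if $j<d$ and $\Lambda_{j+1}(m)/n^2\to\infty$, then $\Gamma(n,m)\ge(d/j-o(1))\,\pi^2h^2$.*

When both hypotheses hold, the constant $d/j$ is exact. Table 1 lists the cases $d\le3$, with $\ll$ meaning that the ratio tends to zero.

*Table 1: The limit of $\Gamma(n,m)/(\pi^2h^2)$*

| $d$ | Range of $m\ge2$ | Limit |
|---|---|---|
| 1 | $m\ll n$ | 1 |
| 2 | $m\ll n/\sqrt{\log n}$ | 1 |
| 2 | $n/\sqrt{\log n}\ll m\ll n$ | 2 |
| 3 | $m\ll n^{2/3}$ | 1 |
| 3 | $n^{2/3}\ll m\ll n/\sqrt{\log n}$ | 3/2 |
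| 3 | $n/\sqrt{\log n}\ll m\ll n$ | 3 |

Four lemmas precede the proof. The first serves part (a). It shows that in every coloring the set

$$S_j:=\{x\in V:\operatorname{out}(x)\le d-j\}$$

constrains a vector as strongly as would a grid of planes of codimension $j$ and spacing $m$. The projection in its proof adapts an idea from bootstrap percolation (see Balogh and Pete [2]). Step 2 is the dyadic proof of Frostman's lemma (see [11, Chapter 8]).

**Lemma 3.2** *For every $m$-coloring and every $z$ which vanishes on $S_j$,*

$$\|z\|^2\le C\Lambda_j(m)E(z).$$

**Proof:** Put $S:=S_j\cup(\mathbb Z^d\setminus V)$ and $k:=d-j+1$, and set $\chi=1$ outside $V$. Then $z$ vanishes on $S$, and each point outside $S$ has at least $k$ neighbors of larger color.

Let $\ell$ be the power of two with $16m\le\ell<32m$, and tile $\mathbb Z^d$ by cubes of side $\ell$. Fix a tile $X=X'\times X''$, with $X'\subset\mathbb Z^k$ and $X''\subset\mathbb Z^{j-1}$. For $j=1$ the second factor is a single point. The *dyadic cubes* are $X$ and the cubes obtained from it by repeated halving.

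*Step 1. If dyadic cubes of sides $\ell_i$ cover $S\cap X$, then $H:=\sum_i\ell_i^{k-1}\ge\frac12\ell^{k-1}$.*

Let $s_0$ be a central point of $X''$. For $y\in\mathbb Z^k$ put

$$F(y):=\max_{s\in\mathbb Z^{j-1}}\left\{\chi(y,s)-\tfrac12|s-s_0|_1\right\},$$

and let $s(y)$ attain the maximum. Then $2F$ is integer valued and $1\le F\le m$. Also $|s(y)-s_0|_1<2m$, so $s(y)\in X''$. By maximality, no neighbor of $(y,s(y))$ with the same $y$ has a larger color. Hence, if $(y,s(y))\notin S$, at least $k$ of the $2k$ neighbors $y'$ of $y$ satisfy $F(y')>F(y)$.

Let $W$ be $X'$ with the projections of the covering cubes removed. The last conclusion applies to every $y\in W$. Consider the antisymmetric flow

$$J(y,y'):=\operatorname{sgn}(F(y')-F(y))\,\min\{F(y),F(y')\}.$$

Its net outflow from each $y\in W$ is at least $kF(y)-k(F(y)-\frac12)=k/2$. At most $2k(\ell^{k-1}+H)$ edges leave $W$, and each carries at most $m$. Therefore

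$$\ell^k-\ell H\le|W|\le4m(\ell^{k-1}+H)\le\tfrac14\ell(\ell^{k-1}+H),$$

and $H\ge\frac35\ell^{k-1}$.

*Step 2. There is a probability measure $\nu$ on $S\cap X$ with $\nu(Y)\le2(\ell(Y)/\ell)^{d-j}$ for all dyadic $Y$.*

Let $H(Y)$ be the least value of $\sum_i\ell_i^{d-j}$ over covers of $S\cap Y$ by dyadic subcubes of $Y$. It is at most $\ell(Y)^{d-j}$ and, if $\ell(Y)>1$, at most the sum of its values on the children of $Y$. Give $X$ the mass $H(X)$, and repeatedly divide the mass of a cube among its children in proportion to their values of $H$. Each $Y$ receives at most $H(Y)$, so points outside $S$ receive nothing. Normalize the mass and apply Step 1, noting that $k-1=d-j$.

*Step 3. The estimate on $X$.*

If $Y'$ is a child of $Y$, then (1.6) with $p=1$ gives

$$|z_{Y'}-z_Y|\le C\ell(Y)^{1-d}\sum_{e\subset Y}|\nabla_ez|.$$

Sum this along the chain of dyadic cubes from a point of $S\cap X$ up to $X$, and average with respect to $\nu$. We find that

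$$|z_X|\le C\sum_{e\subset X}g_e|\nabla_ez|,\qquad g_e:=\sum_{Y\supset e}\nu(Y)\ell(Y)^{1-d}.$$

Dyadic cubes with a common edge are nested, and $Y'$ contains at most $d\,\ell(Y')^d$ edges. Thus

$$\begin{aligned}\sum_eg_e^2&\le2d\sum_Y\nu(Y)\ell(Y)^{1-d}\sum_{Y'\subseteq Y}\nu(Y')\ell(Y')\le4d\sum_Y\nu(Y)^2\ell(Y)^{2-d}\\&\le8d\,\ell^{j-d}\sum_{s=1,2,4,\dots,\ell}s^{2-j}\le C\ell^{-d}\Lambda_j(m).\end{aligned}$$

By the Cauchy–Schwarz inequality, $\ell^dz_X^2\le C\Lambda_j(m)\sum_{e\subset X}(\nabla_ez)^2$. Combining this with (1.6) for $p=2$ and summing over the tiles proves the lemma. $\square$

The other three lemmas serve part (b) for $j<d$. In them we assume that $\Lambda_{j+1}(m)/n^2\to\infty$, and we put

$$q:=j+1,\qquad\ell:=\min\{\lfloor(m-1)/d\rfloor,n\}.$$

Then $\ell\to\infty$ and $\Lambda_q(\ell)/n^2\to\infty$. Let

$$T:=\ell\mathbb Z\cup(n+1+\ell\mathbb Z),\qquad N(x):=\#\{k:x_k\in T\}.$$

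For an edge $e$, let $N_e$ be the larger of the values of $N$ at its ends. Let $E_0(z)$ be the part of $E(z)$ contributed by the edges with $N_e=0$.

**Lemma 3.3** *There is a function $\varphi:\mathbb Z^d\to[0,1]$ such that $\varphi_x=1$ whenever $N(x)\ge q$, $\sum_{x\in V}\varphi_x=o(n^d)$, and, uniformly in $x$,*

$$\sum_{|y-x|_1=1}(\varphi_x-\varphi_y)\ge-o(h^2).\tag{3.1}$$

**Proof:** The heat kernel of the cycle of length $\ell$ is

$$P_\tau(s)=\frac1\ell\sum_{i=0}^{\ell-1}e^{-\tau(2-2\cos(2\pi i/\ell))}\cos\frac{2\pi is}\ell .$$

It is nonnegative, has sum 1 over a period, and its $\tau$-derivative is its second difference in $s$. The formula shows that $P_{\ell^2}\le C/\ell$, and that $P_\tau(0)\ge c\tau^{-1/2}$ for $1\le\tau\le\ell^2$. For $y\in\mathbb Z^q$ set

$$G(y):=\int_0^{\ell^2}\prod_{i=1}^qP_\tau(y_i)\,d\tau .$$

Then $G(0)\ge c\,\ell^{-q}\Lambda_q(\ell)$, the mean of $G$ over a period cell is $\ell^{2-q}$, and

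$$\sum_{|y'-y|_1=1}(G(y)-G(y'))=\prod_iP_0(y_i)-\prod_iP_{\ell^2}(y_i)\ge-C\ell^{-q}.$$

Let $\Phi_x$ be the sum of $G(x_I-s)/G(0)$ over all sets $I$ of $q$ coordinates and all $s\in\{0,n+1\}^q$. It is at least 1 where $N\ge q$. Its mean over a period cell is $O(\ell^2/\Lambda_q(\ell))=o(1)$, and since $\ell\le n$, its mean over $V$ is also $o(1)$. It satisfies (3.1) with right-hand side $-C/\Lambda_q(\ell)$.

Take $\varphi:=\min\{1,\Phi\}$. Where $\varphi_x=1$, the sum in (3.1) is nonnegative. Elsewhere it is at least the corresponding sum for $\Phi$. $\square$

**Lemma 3.4** *Uniformly in $z$,*

$$\lambda\|z\|^2\le E_0(z)+o(1)E(z)\qquad\text{and}\qquad\lambda\|\varphi z\|^2\le o(1)E(z).$$

**Proof:** Fix $M>1$, and let $z'$ be the projection of $z$ on the eigenvectors of $A$ with eigenvalue at most $M\lambda$. Then $\lambda\|z-z'\|^2\le E(z)/M$. These eigenvectors are products of sines, and their number and frequencies are bounded in terms of $M$ and $d$. Hence

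$$(z'_x)^2\le C_Mn^{-d}\|z'\|^2,\qquad(\nabla_ez')^2\le C_Mn^{-d}E(z').$$

The first bound gives $\|\varphi z'\|=o(1)\|z\|$. Only $O(n^d/\ell)$ edges meeting $V$ have $N_e>0$, so by the second bound they contribute $o(1)E(z')$ to $E(z')$. Splitting the edges into the two classes, we get

$$E(z')=\langle z,Az'\rangle\le\left(\sqrt{E_0(z)}+o(1)\sqrt{E(z)}\right)\sqrt{E(z')}.$$

Since $\lambda\|z'\|^2\le E(z')$, it follows that

$$\sqrt\lambda\,\|z\|\le\sqrt{E_0(z)}+(M^{-1/2}+o(1))\sqrt{E(z)},\qquad\sqrt\lambda\,\|\varphi z\|\le(M^{-1/2}+o(1))\sqrt{E(z)}.$$

As $M$ is arbitrary and $E_0\le E$, both assertions follow. $\square$

We can now describe the ordering and the factors. Put $\theta:=j/(2d)$ and fix $\varepsilon>0$. Let $\sigma(s)$ equal $1$ on $2\ell\mathbb Z$, $-1$ on $\ell+2\ell\mathbb Z$, and $0$ elsewhere. Define

$$\chi(x):=1+\sum_k\operatorname{dist}(x_k,2\ell\mathbb Z),\qquad\psi_x:=\theta+\varepsilon+\varphi_x,\qquad\frac1{\omega_x}:=\frac12+\psi_x+\frac1{2d}\sum_k\sigma(x_k).\tag{3.2}$$

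At most $d\ell+1\le m$ colors occur. Moreover $K_{xx}\ge\psi_x-N(x)/(2d)\ge\varepsilon$, so every $\omega_x$ lies in $(0,2)$.

**Lemma 3.5** *For the choice (3.2), uniformly in $z$,*

$$Q(z)\ge2\theta E_0(z)+(2\varepsilon-o(1))E(z).$$

**Proof:** We first estimate $4d^2\left(Q(z)-2\langle\psi z,Az\rangle\right)$. By (1.3) and (1.7), it is a sum over the lines of $V$ parallel to the axes. Take a line in direction $k$, and let $u_s$ be the values of $z$ on it, with $u_s=0$ outside $\{1,\dots,n\}$.

If the rows of $U_k$ and $U_k^T$ ran over all of $\mathbb Z$, expanding the squares in (1.7) would give the contribution

$$2\sum_s\sigma(s)(u_{s-1}u_{s+1}-u_s^2).$$

Omitting the rows $0$ and $n+1$ lowers this by at most $u_1^2+u_n^2$. The term $\sigma(x_k)$ of $K$ contributes $2\sum_s\sigma(s)u_s(2u_s-u_{s-1}-u_{s+1})$. Together these contributions are at least

$$2\sum_s\sigma(s)(u_s-u_{s-1})(u_s-u_{s+1})-u_1^2-u_n^2\ \ge\ -2\sum_{\{s,s+1\}\cap T\ne\emptyset}(u_{s+1}-u_s)^2,$$

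where we used $\ell\ge2$ and $0,n+1\in T$. Each term $\sigma(x_l)$ with $l\ne k$ is constant on the line and contributes $2\sigma(x_l)\sum_s(u_{s+1}-u_s)^2$. Summing over all lines yields

$$Q(z)\ge2\langle\psi z,Az\rangle-\frac1{2d^2}\sum_eN_e(\nabla_ez)^2.$$

Let $\bar\psi_e$ be the mean of $\psi$ at the ends of $e$. Summation by parts gives

$$2\langle\psi z,Az\rangle=\frac1d\sum_e\bar\psi_e(\nabla_ez)^2+\frac1{2d}\sum_xz_x^2\sum_{|y-x|_1=1}(\psi_x-\psi_y).$$

By (3.1), the last term is at least $-o(h^2)\|z\|^2\ge-o(1)E(z)$. Thus

$$Q(z)\ge\frac1d\sum_e\left(\bar\psi_e-\frac{N_e}{2d}\right)(\nabla_ez)^2-o(1)E(z).$$

The coefficient in parentheses is at least $\theta+\varepsilon$ if $N_e=0$, and at least $\varepsilon$ if $N_e\le j$. If $N_e>j$, then $\varphi=1$ at one end of $e$, so $\bar\psi_e\ge\frac12+\varepsilon$ and the coefficient is again at least $\varepsilon$. $\square$

**Proof of Theorem 3.1:** Let $\theta=j/(2d)$, so that $\lambda/\theta=(d/j+o(1))\pi^2h^2$.

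(a) We may assume that $\gamma>2\lambda$. Put $u:=\max\{\theta-f,0\}$. Then $0\le u\le1$ and $\mathcal D(u)\le\mathcal D(f)\le15\lambda$, so $E(vu)\le16\lambda$ by (2.1).

On $S_j$ we have $a_x\ge\theta$, because $\omega_x\in(0,2)$. As $u\le\max\{\theta-r,0\}$, (1.5) shows that $v_xu_x\le|w_x|$ there. Write $vu=z+z'$, where $z'$ is supported on $S_j$ and $z$ vanishes on $S_j$. Then $\|z'\|^2\le\lambda$ and $E(z')\le2\lambda$, and hence $E(z)\le30\lambda$. Since $\theta\le|f|+u$, Lemmas 2.3 and 3.2 give

$$\theta\le\|vf\|+\|z\|+\|z'\|\le\frac\lambda\gamma+C\sqrt{\Lambda_j(m)\lambda}=\frac\lambda\gamma+o(1).$$

This holds uniformly in the coloring and the factors, and proves (a).

(b) The case $j=d$ follows from Theorem 2.1. For $j<d$ use (3.2), regarding $\chi$ as defined on all of $\mathbb Z^d$. A point $x$ has $d+\sum_k\sigma(x_k)$ lattice neighbors $y$ of larger color. Summing over these,

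$$(Rz)_x=\psi_xz_x+\frac1{2d}\sum_y(z_x-z_y).$$

Hence $\|Rz\|\le(\theta+\varepsilon)\|z\|+\|\varphi z\|+\sqrt{E(z)}$. By Lemmas 3.4 and 3.5,

$$\lambda\|Rz\|^2\le(\theta+\varepsilon)^2\lambda\|z\|^2+o(1)E(z),\qquad Q(z)\ge2\theta\lambda\|z\|^2+(2\varepsilon-o(1))E(z).$$

For large $n$ we therefore have $Q(z)\ge2\theta(\theta+\varepsilon)^{-2}\lambda\|Rz\|^2$ for all $z$. By (1.4), $\gamma\ge\theta(\theta+\varepsilon)^{-2}\lambda$. Since $\varepsilon>0$ is arbitrary, (b) follows. $\square$

## 4 The Minimization of the $\ell_2$-norm with Many Colors and Real Factors

The natural (lexicographic) ordering has the same successors as the coloring $\chi(x)=x_1+\dots+x_d-d+1$, which uses $d(n-1)+1$ colors. We show that this many colors suffice to change the order of the gap, and that no fixed fraction of them can be spared.

**Theorem 4.1** *For every $\eta\in(0,1)$ there is a constant $C(d,\eta)$ such that*

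$$\Gamma^*(n,m)\le C(d,\eta)\,h^2\qquad\text{whenever }2\le m\le(1-\eta)dn.$$

**Theorem 4.2** *(a) Let $n\ge2d$. In the natural ordering, the factors*

$$\omega_x=\frac2{1+\dfrac1d\left(\dfrac1{x_1}+\dots+\dfrac1{x_d}\right)}\in[1,2)\tag{4.1}$$

*give $\|\mathcal L\|\le1-h$.*

*(b) For every coloring and all real nonzero factors, $\|\mathcal L\|\ge1-Ch$.*

We begin with a local consequence of $\gamma>0$. By (1.3) and (1.4), the matrix $KA+AK+LU-UL$ of the form $Q$, which we also denote by $Q$, is then positive semidefinite. Its diagonal entries are

$$Q_{xx}=2K_{xx}+\frac{\operatorname{in}(x)-\operatorname{out}(x)}{4d^2}\ge0.\tag{4.2}$$

Direct each edge of $V$ toward its end of larger color.

**Lemma 4.3** *There is a $\kappa=\kappa(d)\in(0,1)$ with the following property. Suppose that $\gamma>0$. Let $X$ be a cube of side $2d+1$ which lies in $V$ together with all neighbors of its points. If $|a_x|\le\kappa$ on $X$, then any two parallel edges of $X$ point the same way.*

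**Proof:** Put $s_x:=\operatorname{out}(x)-d=d-\operatorname{in}(x)$, so that $K_{xx}=a_x+s_x/(2d)$. For $x,y\in X$,

$$4d^2Q_{xy}=\begin{cases}(4d-2)s_x+O(\kappa),&y=x,\\-(s_x+s_y)+O(\kappa),&|x-y|_1=1,\\ \delta_{xy},&|x-y|_1=2,\end{cases}$$

where $\delta_{xy}$ is the number of common predecessors of $x$ and $y$ minus the number of their common successors. The $s_x$ and $\delta_{xy}$ are integers. For small $\kappa$, (4.2) therefore forces $s_x\ge0$ on $X$.

In the sum of $s_x=\frac12(\operatorname{out}(x)-\operatorname{in}(x))$ over $X$, the interior edges cancel. So this sum is at most $d(2d+1)^{d-1}<|X|$, and $s_x=0$ for some $x\in X$.

Whenever $s_x=0$, we have $Q_{xy}^2\le Q_{xx}Q_{yy}=O(\kappa)$ for all $y\in X$. For small $\kappa$ this forces $s_y=0$ at the neighbors of $x$ in $X$, and $\delta_{xy}=0$ at distance 2. Thus $s$ and $\delta$ vanish throughout $X$.

Applied to two points at distance 2 on a line, $\delta=0$ says that consecutive collinear edges point the same way. In a unit square, a vertex of least color is a common predecessor of its two neighbors. Since $\delta=0$, the fourth vertex is their common successor. Hence opposite sides of the square point the same way. These two facts prove the lemma. $\square$

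**Proof of Theorem 4.1:** Here constants may depend on $\eta$. We may assume that $n$ is large and that $\gamma\ge\lambda$. Let

$$V':=\{x\in V:\eta n/8\le x_k\le(1-\eta/8)n\text{ for all }k\}.$$

On $V'$ we have $v_x^2\ge cn^{-d}$, and $v_y/v_x=1+O(h)$ for $y\sim x$. So $r_x=a_x+O(h)$ there, and $|f_x|<\kappa/2$ implies $|a_x|\le\kappa$.

Call a line of $V'$ parallel to an axis *bad* if $|f_x|\ge\kappa/2$ at one of its points. On each line of $V'$,

$$\max f_x^2\le C\Big(n^{-1}\sum_xf_x^2+n\sum_e(\nabla_ef)^2\Big).$$

Summing over the lines and using Lemma 2.3, we see that the number of bad lines is at most

$$Cn^{d-1}\left(\|vf\|^2+n^2\mathcal D(f)\right)\le Cn^{d-1}\lambda/\gamma.$$

Choose integers $\alpha_k\in[\eta n/4,\eta n/3]$ and $\beta_k\in[(1-\eta/3)n,(1-\eta/4)n]$, $k=1,\dots,d$, independently and uniformly. The *frame* of the box $\prod_k[\alpha_k,\beta_k]$ consists of its $d2^{d-1}$ one-dimensional sides. Each side lies on any given line with probability at most $Cn^{1-d}$. Hence the probability that some side is within maximum-norm distance $d$ of a bad line parallel to it is at most $C_1\lambda/\gamma$, for a constant $C_1$.

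Suppose that $\gamma>C_1\lambda$. Then some frame avoids this event, and Lemma 4.3 applies to the cube of side $2d+1$ centered at each of its points. Cubes with adjacent centers share edges in every coordinate direction, and the frame is connected. So any two parallel lattice edges of the frame point the same way.

It follows that the frame contains a directed path from some corner to the opposite one. The color increases strictly along this path, whence

$$m>\sum_k(\beta_k-\alpha_k)\ge(1-2\eta/3)dn.$$

This contradicts the hypothesis. Therefore $\gamma\le C_1\lambda$. $\square$

**Proof of Theorem 4.2:** (a) First let $d=1$, so that $\omega_i=2i/(i+1)$. Direct multiplication gives $A=R^T\Omega R$. With $y:=Rz$ it follows that $Rz-Az=L\Omega y$. Writing $\xi_i:=1/(i+1)$, we obtain

$$Q(z)\ge\sum_i(2\xi_i-\xi_i^2)y_i^2,\qquad E(z)=\sum_i2(1-\xi_i)y_i^2.\tag{4.3}$$

For general $d$, let $A_k$, $R_k$, and $Q_k$ be these one-dimensional objects acting on the $k$-th coordinate. Then $A=\frac1d\sum_kA_k$, $R=\frac1d\sum_kR_k$, and $2K_{xx}=\frac1d\sum_lx_l^{-1}$. By (1.3) and (1.7),

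$$d^2Q(z)=\sum_k\Big(Q_k(z)+\sum_{l\ne k}\langle x_l^{-1}z,A_kz\rangle\Big).$$

For $l\ne k$, the weight $x_l^{-1}\ge1/n$ is constant on lines in direction $k$. Thus (4.3) gives

$$d^2Q(z)\ge\sum_k\sum_xg(\xi_{x_k})\,(R_kz)_x^2,\qquad g(\xi):=2\xi-\xi^2+\frac{2(d-1)(1-\xi)}n.$$

The function $g$ is concave, and $h\le\xi_{x_k}\le\frac12$. We have $g(h)=2dh-h^2$. Since $n\ge2d$ implies $(d+1)h\le\frac23$, we also have $g(\frac12)\ge\frac34+(d-1)h\ge2dh$. Hence $g\ge d(2h-h^2)$ on $[h,\frac12]$, and

$$Q(z)\ge(2h-h^2)\,\frac1d\sum_k\|R_kz\|^2\ge(2h-h^2)\|Rz\|^2.$$

By (1.4), $\|\mathcal L\|^2\le(1-h)^2$.

(b) We may assume that $\gamma>0$ and that $n$ is large. Let $X$ be the cube on which $n/4\le x_k\le3n/4$ for all $k$. List $V$ in order of decreasing color, and let $W$ be an initial segment containing exactly $\lfloor|X|/2\rfloor$ points of $X$. Let $z$ equal $v$ on $W$ and 0 elsewhere.

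By (1.6) with $p=1$, applied to the indicator of $W$, at least $cn^{d-1}$ edges of $X$ have exactly one end in $W$. Since $v_x^2\ge cn^{-d}$ on $X$, we get $E(z)\ge ch$.

The set $W$ contains all successors of its points, so $Rz=Rv$ on $W$. Using $R+R^T=A+2K$ and Lemma 2.3,

$$\tfrac12E(z)+\langle z,Kz\rangle=\langle z,Rz\rangle=\langle z,Rv\rangle\le\lambda/\gamma.\tag{4.4}$$

It remains to control the negative entries of $K$. Suppose that $K_{xx}<0$. By (4.2), $\operatorname{in}(x)>\operatorname{out}(x)$, so $s:=d-\operatorname{out}(x)$ lies in $[1,d]$. Again by (4.2), $K_{xx}\ge-s/(4d^2)\ge-1/(4d)$. Consequently

$$a_x=K_{xx}+\frac s{2d}\ge\frac1{4d}.$$

Hence $K_{xx}\ge-4d\,a_x^2$ at every point of $V$. By (1.5) and Lemma 2.3, $\|av\|\le\lambda/\gamma+\sqrt\lambda$. Now (4.4) yields

$$ch\le\frac\lambda\gamma+4d\left(\frac\lambda\gamma+\sqrt\lambda\right)^2.$$

Because $\lambda=O(h^2)$, this forces $\lambda/\gamma\ge c'h$ for large $n$ and some $c'>0$. Thus $\gamma\le Ch$. $\square$

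**Remark:** The factors in Theorem 4.2(a) cannot be replaced by a single $\omega$, in any ordering. A point of least color has no predecessor and at least $d$ successors. If $\gamma>0$ and $K$ is a multiple of $I$, then (4.2) gives $K\ge I/(8d)$. Hence $\lambda/\gamma\ge\langle v,Rv\rangle\ge1/(8d)$, that is, $\gamma\le8d\lambda=O(h^2)$.

## 5 Concluding Remarks

The optimum of [7] holds far beyond the setting in which it was found. For the five-point scheme, $n^2$ factors in $(0,2)$ and any ordering with $o(n/\sqrt{\log n})$ colors give asymptotically no larger gap than two factors and two colors. In dimension $d$, such factors and $o(n)$ colors gain at most the factor $d+o(1)$.

A sweep can nevertheless reduce every error by a factor $1-\Theta(h)$, so the hump is not an unavoidable cost of convergence at the SOR order of speed. By Section 4, such a sweep must have variable factors and at least $(1-o(1))dn$ parallel steps. The factors (4.1) need no estimate of $\rho(B)$ and do not depend on $n$.

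For a numerical comparison, take the example $d=1$, $n=100$ of [6] and [7]. The bound for 50 norm-optimal MSOR sweeps is about $0.9528$, and the numerically minimized norm of the 50th power of the MSOR operator is about $0.9508$. Theorem 4.2(a) gives $(100/101)^{50}<0.61$. The same bound holds on the grids with $100^2$ and $100^3$ points.

We have not determined the constants in the transition windows $\Lambda_j(m)\asymp n^2$, the constants in Problem II, or the best constant in Theorem 4.2. Nor have we determined how the gap passes from order $h^2$ to order $h$ as $m/(dn)\to1$. Our lower bounds concern one sweep and make no assertion about higher powers of $\mathcal L$.
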